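\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent \textbf{#1.} }{\  \rule{0.5em}{0.5em}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gph}{gph}
\begin{document}

\title{On the general form of approximately bimonotone operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hadjisavvas (2025) proved that a multivalued operator in a normed space reduces to a skew symmetric affine operator when its defect $\langle x^{\ast}-y^{\ast},x-y\rangle$ vanishes on the graph. We extend this theorem to nonzero defects, still on arbitrary domains, measuring the error on differences of points of the domain. If the defect has a bounded factorization through a Hilbert space, we obtain in any dimension a skew symmetric affine approximation, with values in the algebraic dual, and an optimal error bound. A zero defect gives back the original theorem. If the domain has dimension $n$, a defect bounded by $\varepsilon$ yields an error of at most $\frac12(1+\sqrt{2n+2})\varepsilon$, which is asymptotically sharp. For $L^{p}$ means over bounded parts of the graph, $1\leq p<\infty$, the best constant is asymptotic to $\frac12(2n)^{|1/2-1/p|}$ if $p\neq2$, and equals $1/\sqrt2$ if $p=2$. In every infinite-dimensional normed space, a bounded defect alone does not guarantee a bounded error.
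\end{abstract}

\section{Introduction and preliminaries}

Throughout, $X$ is a real normed space with dual $X^{\ast}$, and $T:X\rightrightarrows X^{\ast}$ is a multivalued operator with domain $\dom T$ and nonempty graph $G=\gph T$. Elements of $G$ are written $z=(x,x^{\ast})$ and $w=(y,y^{\ast})$. The \emph{defect} of $T$ is the function
\[
s(z,w)=\langle x^{\ast}-y^{\ast},x-y\rangle ,\qquad z,w\in G.
\]
Following \cite{Camacho}, $T$ is bimonotone if $s=0$. We call it $\varepsilon$-bimonotone if $|s|\leq\varepsilon$, which means that $T$ and $-T$ are $\varepsilon$-monotone (cf.\ \cite{Vesely}).

Translations do not change the defect. We therefore always assume that the affine hull $V$ of $\dom T$ contains $0$, so that $V$ is a linear subspace. As in \cite{Had}, $J^{\ast}x^{\ast}$ is the restriction of $x^{\ast}\in X^{\ast}$ to $V$. Let $V'$ be the algebraic dual of $V$. A map $L:V\rightarrow V'$ is \emph{skew affine} if $Lx=Ax+v^{\ast}$, where $v^{\ast}\in V'$ and $A$ is linear with $\langle Ax,x\rangle=0$ for all $x\in V$. Its \emph{residual} is
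\[
r_{L}(z,w)=\langle J^{\ast}x^{\ast}-Lx,y-x\rangle ,\qquad z,w\in G.
\]
This is the error made when $L$ replaces $T$ in a variational inequality over $\dom T$. For every skew affine $L$,
\begin{equation}
r_{L}(z,w)+r_{L}(w,z)=-s(z,w). \label{sym}
\end{equation}

Single-valued bimonotone maps on all of $\mathbb{R}^{n}$ are skew affine \cite[Prop.~3.1]{BHS}, and skew linear subspaces of $X\times X^{\ast}$ were studied in \cite{VZ}. Hadjisavvas \cite[Theorem~1]{Had} settled the general case. In our notation, he showed that $s=0$ iff $r_{L}=0$ for some skew affine $L:V\rightarrow V^{\ast}$.

By (\ref{sym}), a small residual forces a small defect. Does a small defect force a small residual, and with which constant? Theorem \ref{main} gives a dimension-free equivalence when size is measured by factorization through a Hilbert space. It contains the theorem of \cite{Had}, and it gives a uniform estimate for all $\varepsilon$-bimonotone operators when $\dim V<\infty$. Theorem \ref{mean} treats $L^{p}$ means in finite dimensions. Theorem \ref{sharp} shows that these estimates have the right growth in the dimension, including the leading coefficient. None of the three theorems assumes that $T$ is continuous or single-valued, or that its domain is convex.

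The closest quantitative results known to us concern other equations. Brudnyi and Kalton \cite{BK} showed that the stability constant for quadratic polynomials on $n$-dimensional symmetric convex bodies lies between $c\sqrt{n}$ and $C\sqrt{n}\log(n+1)$. Instability of this kind in infinite dimensions is familiar from twisted sums \cite{KP}. In a Euclidean space, $T$ is bimonotone iff $x+x^{\ast}\mapsto x-x^{\ast}$ is an isometry, so isometric approximation \cite{ATV} and the Procrustes bound of \cite{Maystre} are also related. On general sets those results give errors of order $\sqrt{\varepsilon}$, and they move both $x$ and $x^{\ast}$. Here the domain stays fixed and the estimates are linear in the defect.

We need one more definition and two known results. A function $k:G\times G\rightarrow\mathbb{R}$ is called a kernel, and $k^{T}(z,w)=k(w,z)$. We say that $k$ is \emph{$\gamma$-factorable} if there are a real Hilbert space $H$ and maps $a,b:G\rightarrow H$ with
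\[
k(z,w)=(a(z)\,|\,b(w)),\qquad\|a(z)\|^{2}\leq\gamma,\quad\|b(w)\|^{2}\leq\gamma\qquad(z,w\in G).
\]
The infimum of such $\gamma$ is the usual $\gamma_{2}$ norm of $k$.

By John's theorem \cite{John}, a normed space of dimension $m$ has a Euclidean norm $|\cdot|$ with $\|\cdot\|\leq|\cdot|\leq\sqrt{m}\,\|\cdot\|$.

Given a finite measure $\nu$ on $G$, we identify a square integrable kernel $k$ with the operator $u\mapsto\int k(\cdot,w)u(w)\,d\nu(w)$ on $L^{2}(\nu)$. Its Schatten norms are denoted by $\|k\|_{S_{t}}$, and $t'$ is the exponent conjugate to $t$. If $1\leq t\leq2$ and $k$ is bounded and measurable with $k^{T}=\pm k$, then
\begin{equation}
\int|k(z,w)|^{t}d\nu(w)\leq1\ \text{ for a.e. }z\quad\Rightarrow\quad\|k\|_{S_{t'}}\leq\nu(G)^{1/t'}. \label{russo}
\end{equation}
For $t=1$ this is Schur's test, and for $t=2$ it is immediate. For $1<t<2$ it is a special case of Russo's Hausdorff--Young inequality for integral operators \cite{Russo}.

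\section{The main result}

\begin{theorem}
\label{main}Let $X$ be a normed space and $T:X\rightrightarrows X^{\ast}$ be an operator with defect $s$.

(i) If $s$ is $\gamma$-factorable, then there is a skew affine $L:V\rightarrow V'$ such that $r_{L}$ is $\gamma$-factorable and
\begin{equation}
|r_{L}(z,w)|\leq\tfrac12\left(|s(z,w)|+\gamma\right)\qquad\text{for all }z,w\in G. \label{free}
\end{equation}
Conversely, if $r_{L}$ is $\gamma$-factorable for some skew affine $L$, then $s$ is $2\gamma$-factorable.

(ii) If $\dim V\leq n$ and $T$ is $\varepsilon$-bimonotone, then (i) applies with $\gamma=\sqrt{2n+2}\,\varepsilon$. Hence there is a skew affine $L:V\rightarrow V^{\ast}$ with
\begin{equation}
|r_{L}(z,w)|\leq\tfrac12\left(1+\sqrt{2n+2}\right)\varepsilon\qquad\text{for all }z,w\in G. \label{uniform}
\end{equation}
\end{theorem}

\begin{proof}
(i) Let $Z$ be the vector space with basis $(e_{z})_{z\in G}$. Define a linear map $\pi:Z\rightarrow V\times\mathbb{R}$ and a bilinear form $f$ on $Z$ by
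\[
\pi e_{z}=(x,1),\qquad f(e_{z},e_{w})=\langle x^{\ast},y-x\rangle .
\]
The map $\pi$ is onto, because $V$ is the affine hull of $\dom T$. Set $K=\ker\pi$. The functional $f(e_{z},\cdot)$ is the composition of $\pi$ with $(y,t)\mapsto\langle x^{\ast},y-tx\rangle$. Therefore $f$ vanishes on $Z\times K$.

Let $a,b:G\rightarrow H$ be a factorization of $s$ as in the definition. Define linear maps $\iota:Z\rightarrow H\oplus H$ and $U:H\oplus H\rightarrow H\oplus H$ by
\[
\iota e_{z}=\tfrac{1}{\sqrt2}\,(a(z),b(z)),\qquad U(h_{1},h_{2})=(-h_{2},-h_{1}).
\]
Then $\|\iota e_{z}\|^{2}\leq\gamma$, and $U$ is a self-adjoint isometry. Since $s$ is symmetric, $(\iota e_{z}\,|\,U\iota e_{w})=-s(z,w)$. By bilinearity,
\begin{equation}
f(c,d)+f(d,c)=(\iota c\,|\,U\iota d)\qquad\text{for all }c,d\in Z. \label{polar}
\end{equation}

Let $Q$ be the orthogonal projection onto the closure of $\iota(K)$, and let $P=I-Q$. The left side of (\ref{polar}) vanishes for $c,d\in K$, so $QUQ=0$. Put
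\[
W=\left(Q+\tfrac12P\right)UP .
\]
Then $\|W\|\leq1$, $W$ vanishes on $\iota(K)$, and
\[
W+W^{\ast}=QUP+PUQ+PUP=U,\qquad W-W^{\ast}=QUP-PUQ .
\]
Moreover $\|W-W^{\ast}\|\leq1$, since for every $h\in H\oplus H$,
\[
\|(W-W^{\ast})h\|^{2}=\|QUPh\|^{2}+\|PUQh\|^{2}\leq\|Ph\|^{2}+\|Qh\|^{2}=\|h\|^{2}.
\]

Consider the form $B_{0}(c,d)=f(c,d)-(\iota c\,|\,W\iota d)$. It is skew symmetric, by (\ref{polar}) and $W+W^{\ast}=U$. It vanishes on $Z\times K$, hence also on $K\times Z$. Consequently $B_{0}(c,d)=B(\pi c,\pi d)$ for a skew symmetric bilinear form $B$ on $V\times\mathbb{R}$. Any such form defines a skew affine map by $\langle Lx,y\rangle=B((x,1),(y,0))$, and this map satisfies
\begin{equation}
\langle Lx,y-x\rangle=B((x,1),(y,1)). \label{form}
\end{equation}
It follows that
\[
r_{L}(z,w)=(\iota e_{z}\,|\,W\iota e_{w})=-\tfrac12s(z,w)+\tfrac12(\iota e_{z}\,|\,(W-W^{\ast})\iota e_{w}).
\]
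The first equality shows that $r_{L}$ is $\gamma$-factorable, and the second gives (\ref{free}).

For the converse, let $a,b$ be a factorization of $r_{L}$. By (\ref{sym}), $s(z,w)$ is the inner product of $-(a(z),b(z))$ and $(b(w),a(w))$ in $H\oplus H$. Both vectors have squared norm at most $2\gamma$.

(ii) We use the standard bound of the $\gamma_{2}$ norm in terms of the rank (see \cite{LMSS}). We may assume that $s\neq0$. Since
\[
s(z,w)=\langle x^{\ast},x\rangle+\langle y^{\ast},y\rangle-\langle x^{\ast},y\rangle-\langle y^{\ast},x\rangle ,
\]
each $s(\cdot,w)$ is a linear combination of the following functions of $z$: the product $\langle x^{\ast},x\rangle$, the constant $1$, the coordinates of $J^{\ast}x^{\ast}$, and the coordinates of $x$. So the functions $s(\cdot,w)$ span a space $H$ of bounded functions on $G$ with $\dim H\leq2n+2$.

Choose a Euclidean norm on $H$ with $\|\cdot\|_{\infty}\leq|\cdot|\leq\sqrt{2n+2}\,\|\cdot\|_{\infty}$. Evaluation at $z$ is represented by a vector $a(z)\in H$ with $|a(z)|\leq1$. The vector $b(w)=s(\cdot,w)$ satisfies $|b(w)|\leq\gamma:=\sqrt{2n+2}\,\varepsilon$, and $s(z,w)=(a(z)\,|\,b(w))$. The maps $\gamma^{1/2}a$ and $\gamma^{-1/2}b$ show that $s$ is $\gamma$-factorable.
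\end{proof}

\medskip
Remarks:

\begin{enumerate}
\item Estimate (\ref{uniform}) also holds, with $L:V\rightarrow V'$, if $V$ is arbitrary and the range of $T$ has affine dimension at most $n$. After subtracting a constant, the range lies in a subspace $Y$ with $\dim Y\leq n$. One then uses in (ii) the coordinates of $x^{\ast}$ in $Y$ and those of $x$ as a functional on $Y$.

\item Unbounded defects are covered as well. Suppose that $\dim V\leq n$ and $|s(z,w)|\leq\omega(z)\omega(w)$ for some $\omega:G\rightarrow(0,\infty)$. Then (\ref{uniform}) holds with $\omega(z)\omega(w)$ in place of $\varepsilon$. Indeed, factor $s(z,w)/(\omega(z)\omega(w))$ as in (ii) and multiply both factors by $\omega$. The proof of (i) then runs with $\|\iota e_{z}\|^{2}\leq\sqrt{2n+2}\,\omega(z)^{2}$.
\end{enumerate}

When $\dim V=\infty$, the theorem does not assert that the functionals $Lx$ are continuous. They are continuous in the following two cases.

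\begin{corollary}
\label{cor}(i) $T$ is bimonotone iff there is a skew affine $L:V\rightarrow V^{\ast}$ with $J^{\ast}x^{\ast}=Lx$ for all $(x,x^{\ast})\in G$.

(ii) Let $T$ be $\varepsilon$-bimonotone with a $\gamma$-factorable defect. If the convex hull of $\dom T$ contains a ball of $V$ of radius $\varrho>0$, then there is a skew affine $L:V\rightarrow V^{\ast}$ with
\[
\|J^{\ast}x^{\ast}-Lx\|\leq\frac{\varepsilon+\gamma}{2\varrho}\qquad\text{for all }(x,x^{\ast})\in G.
\]
\end{corollary}

\begin{proof}
Take $L$ from Theorem \ref{main}(i), with $\varepsilon=\gamma=0$ in the bimonotone case. For $(x,x^{\ast})\in G$, the affine function $y\mapsto\langle J^{\ast}x^{\ast}-Lx,y-x\rangle$ has modulus at most $(\varepsilon+\gamma)/2$ on $\dom T$. In case (i) it vanishes on $\dom T$, hence on $V$. In case (ii) the bound holds on a ball of radius $\varrho$, which gives the norm estimate. In both cases $Lx\in V^{\ast}$ for $x\in\dom T$, and by affine combinations for all $x\in V$. The converse in (i) follows from (\ref{sym}).
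\end{proof}

\medskip
If $(0,0)\in G$, then $L0=0$ in (i), so $L$ is linear. This is the theorem of \cite{Had}.

We next assume only that the defect is small on average. Let $\dim V<\infty$. A probability measure $\mu$ on $G$ is called \emph{admissible} if the map $z\mapsto(x,J^{\ast}x^{\ast})$ is measurable and essentially bounded. For $1\leq p<\infty$ we write $\|\cdot\|_{p}$ for the norm of $L^{p}(\mu\otimes\mu)$. The proof below uses a change of density, a device familiar from Lewis's work on projections in $L^{p}$ \cite{Lewis}, where the same exponent occurs.

\begin{theorem}
\label{mean}Let $\dim V\leq n$, let $\mu$ be admissible and let $1\leq p<\infty$. There is a skew affine $L:V\rightarrow V^{\ast}$ with
\[
\|r_{L}\|_{p}\leq\tfrac12\left(1+(2n+2)^{|1/2-1/p|}\right)\|s\|_{p}.
\]
For $p=2$ there is one with $\|r_{L}\|_{2}\leq\|s\|_{2}/\sqrt2$.
\end{theorem}

\begin{proof}
Kernels are identified when they agree almost everywhere. Put $f(z,w)=\langle x^{\ast},y-x\rangle$ and $\phi=f-f^{T}$, and note that $s=-f-f^{T}$. Let $E$ be the space of functions $z\mapsto\ell(x)$ with $\ell$ affine on $V$. Thus $\dim E\leq n+1$ and $f(z,\cdot)\in E$ for all $z$. Let $\Lambda$ be the finite-dimensional space of skew symmetric kernels in $E\otimes E$. Every $B\in\Lambda$ comes from a skew symmetric form on $V\times\mathbb{R}$, so by (\ref{form}) there is a skew affine $L$ with
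\[
r_{L}=f-\tfrac12B=\tfrac12(\phi-B)-\tfrac12s .
\]
The kernel $\phi-B$ is skew symmetric and $s$ is symmetric, so they are orthogonal in $L^{2}$. Both assertions will therefore follow from
\begin{equation}
\delta:=\min_{B\in\Lambda}\|\phi-B\|_{p}\leq(2n+2)^{|1/2-1/p|}\|s\|_{p}. \label{goal}
\end{equation}

We begin with an estimate for commutators. Let $1\leq t\leq2$, let $\eta>0$, and let $k$ be a bounded measurable kernel with $k^{T}=\pm k$. Set
\begin{equation}
h(z)=\eta+\int|k(z,w)|^{t}d\mu(w),\qquad d\nu=h\,d\mu,\qquad m=\nu(G)=\eta+\|k\|_{t}^{t}. \label{density}
\end{equation}
For a kernel $g$ and $1\leq u<\infty$, write $g_{(u)}(z,w)=g(z,w)(h(z)h(w))^{-1/u}$. The map $g\mapsto g_{(u)}$ is an isometry from $L^{u}(\mu\otimes\mu)$ to $L^{u}(\nu\otimes\nu)$. The kernel $k_{(t)}$ satisfies the hypothesis of (\ref{russo}), so $\|k_{(t)}\|_{S_{t'}}\leq m^{1/t'}$.

Let $\Pi$ be an orthogonal projection in $L^{2}(\nu)$ of rank at most $n+1$. The commutator $[\Pi,k_{(t)}]=\Pi k_{(t)}-k_{(t)}\Pi$ has rank at most $2n+2$. It equals $\frac12[2\Pi-I,k_{(t)}]$, and $2\Pi-I$ is unitary, so its $S_{t'}$ norm is at most $m^{1/t'}$. H\"older's inequality, applied first to the kernel and then to its singular values, gives
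\begin{align}
\|[\Pi,k_{(t)}]\|_{L^{t}(\nu\otimes\nu)}&\leq m^{2/t-1}\|[\Pi,k_{(t)}]\|_{S_{2}}\nonumber\\
&\leq m^{2/t-1}(2n+2)^{1/2-1/t'}m^{1/t'}=(2n+2)^{1/t-1/2}m^{1/t}. \label{comm}
\end{align}

From now on, $\Pi$ is the orthogonal projection of $L^{2}(\nu)$ onto $h^{-1/p}E$. Since $f(z,\cdot)\in E$, we have $f_{(p)}\Pi=f_{(p)}$ and $\Pi f_{(p)}^{T}=f_{(p)}^{T}$. Hence
\[
[\Pi,s_{(p)}]=f_{(p)}-f_{(p)}^{T}-\Pi f_{(p)}+f_{(p)}^{T}\Pi=\phi_{(p)}-\Pi\phi_{(p)}\Pi .
\]
The kernel $\Pi\phi_{(p)}\Pi$ is skew symmetric and belongs to $h^{-1/p}E\otimes h^{-1/p}E$. Thus, for any choice of $k$, $t$ and $\eta$ in (\ref{density}),
\begin{equation}
[\Pi,s_{(p)}]=(\phi-B)_{(p)}\qquad\text{for some }B\in\Lambda. \label{identity}
\end{equation}

If $p\leq2$, choose $k=s$ and $t=p$. By (\ref{comm}) and (\ref{identity}),
\[
\delta\leq(2n+2)^{1/p-1/2}\left(\eta+\|s\|_{p}^{p}\right)^{1/p},
\]
and (\ref{goal}) follows as $\eta\rightarrow0$.

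If $p>2$, we may assume that $\delta>0$. Let $\phi_{0}\in\phi-\Lambda$ have norm $\delta$, and choose
\[
k=\delta^{1-p}|\phi_{0}|^{p-2}\phi_{0},\qquad t=p'.
\]
This kernel is bounded and skew symmetric, and $\|k\|_{t}=1$. It annihilates $\Lambda$, by the minimality of $\phi_{0}$. So $\iint k(\phi-B)\,d\mu\,d\mu=\delta$ for all $B\in\Lambda$. Using $1/t+1/p=1$, (\ref{identity}), the self-adjointness of $\Pi$ and (\ref{comm}), we obtain
\begin{align*}
\delta=\iint k_{(t)}\,[\Pi,s_{(p)}]\,d\nu\,d\nu&=\iint[\Pi,k_{(t)}]\,s_{(p)}\,d\nu\,d\nu\\
&\leq(2n+2)^{1/2-1/p}(1+\eta)^{1/t}\|s\|_{p},
\end{align*}
where the integrands are pointwise products of kernels. Again we let $\eta\rightarrow0$.
\end{proof}

\section{The best constants}

For $1\leq p<\infty$, let $\kappa_{p}(n)$ be the least constant such that, whenever $\dim V\leq n$ and $\mu$ is admissible, some skew affine $L$ satisfies $\|r_{L}\|_{p}\leq\kappa_{p}(n)\|s\|_{p}$. Define $\kappa_{\infty}(n)$ in the same way, with suprema over $G\times G$.

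Our examples use Paley's conference matrices \cite{Paley}, together with a symmetry of the kind studied in \cite{GS}. They are suggested by the role of equiangular lines in the theory of projection constants \cite{KLL}.

\begin{theorem}
\label{sharp}(i) Let $q=2n-1$ be a prime with $q\equiv1\pmod4$. On a space of dimension $n$ there is a $1$-bimonotone operator with finite graph and $\sqrt{q}$-factorable defect, such that $\sup|r_{L}|\geq\frac12(1+\sqrt{q})$ for every skew affine $L$. Thus the bound (\ref{free}) is attained, and for these $n$,
\[
\tfrac12\left(1+\sqrt{2n-1}\right)\leq\kappa_{\infty}(n)\leq\tfrac12\left(1+\sqrt{2n+2}\right).
\]

(ii) For every $p\in[1,\infty]$ with $p\neq2$,
\[
\kappa_{p}(n)=\left(\tfrac12+o(1)\right)(2n)^{|1/2-1/p|}\qquad\text{as }n\rightarrow\infty.
\]

(iii) $\kappa_{2}(n)=1/\sqrt2$ for every $n\geq1$.
\end{theorem}

\begin{proof}
The upper bounds are Theorems \ref{main} and \ref{mean}. For the lower bounds, suppose that $S$ and $R$ are orthogonal matrices of order $N=2n$ with
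\begin{equation}
S^{T}=S,\qquad S_{ii}=0\ \text{ for all }i,\qquad R^{T}=-R,\qquad SR=-RS. \label{pair}
\end{equation}
Put $F=\frac12(S+R)$. Since $S^{2}=I$ and $R^{2}=-I$, we have $F^{2}=0$, so the rank of $F$ is at most $n$. It equals $n$, because $F+F^{T}=S$ is invertible. Also $RF^{T}=-FR$, and therefore
\begin{equation}
FRF^{T}=0. \label{null}
\end{equation}

Let $X\subseteq\mathbb{R}^{N}$ be the column space of $F$. Let $x_{i}$ be the $i$-th column of $F$ and $x_{i}^{\ast}$ be the $i$-th coordinate functional on $X$. Then $\langle x_{i}^{\ast},x_{j}\rangle=F_{ij}$, and in particular $\langle x_{i}^{\ast},x_{i}\rangle=0$. Let the graph of $T$ consist of the points $\pm z_{i}$, where $z_{i}=(x_{i},x_{i}^{\ast})$. These $2N$ points are distinct, since the rows of $S$ are linearly independent. We have $V=X$ and
\begin{equation}
s(\theta z_{i},\tau z_{j})=-\theta\tau S_{ij}\qquad(\theta,\tau=\pm1). \label{defect}
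\end{equation}

Given a skew affine map $Lx=Ax+v^{\ast}$, set
\[
D_{ij}=\frac14\sum_{\theta,\tau=\pm1}\theta\tau\,r_{L}(\theta z_{i},\tau z_{j})=F_{ij}-\langle Ax_{i},x_{j}\rangle .
\]
Equation (\ref{null}) says that $\sum_{i,j}R_{ij}\,x_{i}\otimes x_{j}=0$. Hence, for every $L$,
\begin{equation}
\sum_{i,j}R_{ij}D_{ij}=\sum_{i,j}R_{ij}F_{ij}=\frac{N}{2}. \label{test}
\end{equation}

We now construct such pairs $S,R$. Let $q$ be an odd prime and $\chi$ be the Legendre symbol modulo $q$. Choose vectors $u_{1},\dots,u_{q+1}$ spanning the distinct one-dimensional subspaces of $\mathbb{F}_{q}^{2}$. The Paley matrix $C_{ij}=\chi(\det(u_{i},u_{j}))$ has zero diagonal and entries $\pm1$ elsewhere. It satisfies $CC^{T}=qI$ and $C^{T}=\chi(-1)C$; see \cite{Paley,GS}.

Choose $\lambda\in\mathbb{F}_{q}$ with $\chi(-\lambda)=-1$, and let $\psi(t_{1},t_{2})=(\lambda t_{2},t_{1})$. Write $\psi u_{i}=c_{i}u_{i'}$. Let $M$ be the signed permutation matrix whose nonzero entries are $M_{ii'}=\chi(c_{i})$. From $\psi^{2}=\lambda I$ we get $M^{2}=\chi(\lambda)I=-\chi(-1)I$, so $M^{T}=-\chi(-1)M$. From $\det\psi=-\lambda$ we get
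\[
(MCM^{T})_{ij}=\chi(\det(\psi u_{i},\psi u_{j}))=-C_{ij},
\]
so $MC=-CM$. If $q\equiv1\pmod4$, then (\ref{pair}) holds for
\begin{equation}
S=q^{-1/2}C,\qquad R=M,\qquad N=q+1. \label{first}
\end{equation}
If $q\equiv3\pmod4$, let $S_{0}$ be the $4\times4$ matrix of the permutation $(12)(34)$. Let $H_{0}$ be the $4\times4$ matrix with $-\frac12$ on the diagonal and $\frac12$ elsewhere. These two matrices are symmetric and orthogonal, and they commute. So (\ref{pair}) holds for
\begin{equation}
S=M\otimes S_{0},\qquad R=q^{-1/2}C\otimes H_{0},\qquad N=4q+4. \label{second}
\end{equation}

(i) Use (\ref{first}). By (\ref{defect}), $|s|\leq q^{-1/2}$. The defect is $1$-factorable, because $S_{ij}$ is the inner product of the $i$-th row of $S$ with the $j$-th unit vector. Write $D=\frac12S+D'$ with $D'$ skew symmetric. By (\ref{test}), $\sum R_{ij}D'_{ij}=N/2$. As $R$ is a signed permutation matrix, $|D'_{ij}|\geq\frac12$ for some $i\neq j$. For these indices,
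\[
\sup|r_{L}|\geq\max\{|D_{ij}|,|D_{ji}|\}=\tfrac12|S_{ij}|+|D'_{ij}|\geq\tfrac12\left(q^{-1/2}+1\right).
\]
The operator $\sqrt{q}\,T$ has the required properties.

(ii) Let $\mu$ be uniform on the graph, and let $|\cdot|_{p}$ be the entrywise $\ell^{p}$ norm of a matrix. Then $|S|_{p}=N^{2/p}\|s\|_{p}$, and $|D|_{p}\leq N^{2/p}\|r_{L}\|_{p}$ by convexity. Suppose that each row of $S$ has $\alpha$ nonzero entries, all of modulus $\alpha^{-1/2}$, and each row of $R$ has $\beta$ nonzero entries, all of modulus $\beta^{-1/2}$. Then $|S|_{p}=N^{1/p}\alpha^{1/p-1/2}$ and $|R|_{p'}=N^{1/p'}\beta^{1/2-1/p}$. By (\ref{test}) and H\"older's inequality,
\[
\frac{\|r_{L}\|_{p}}{\|s\|_{p}}\geq\frac{|D|_{p}}{|S|_{p}}\geq\frac{N}{2|R|_{p'}|S|_{p}}=\frac12\left(\frac{\alpha}{\beta}\right)^{1/2-1/p}.
\]
For $p>2$ use (\ref{first}), where $\alpha=2n-1$ and $\beta=1$. For $p<2$ use (\ref{second}), where $\alpha=1$ and $\beta=2n-4$. This gives the lower bound along a sequence of dimensions. By the prime number theorem for the residue classes $1$ and $3$ modulo $4$, the ratio of consecutive terms of each sequence tends to $1$. Since $\kappa_{p}(n)$ is nondecreasing in $n$, (ii) follows.

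(iii) Take $X=\mathbb{R}$ and $G=\{(0,1),(0,-1),(1,0)\}$, with the uniform measure. The sum of $s^{2}$ over $G\times G$ is $4$. A skew affine map on $\mathbb{R}$ is a constant $v$, and the sum of $r_{L}^{2}$ is at least $(1-v)^{2}+(1+v)^{2}\geq2$.
\end{proof}

\medskip
Convexity does not remove the growth in the dimension. In the example (\ref{first}), two points of the convex hull of the graph differ by $\sum\xi_{i}z_{i}$ with $\sum|\xi_{i}|\leq2$. Their defect is $\frac12\sum\xi_{i}\xi_{j}S_{ij}$, which has modulus at most $2q^{-1/2}$. So the order $\sqrt{n}$ in (\ref{uniform}) is needed even for convex graphs.

We conclude by identifying the spaces in which a bounded defect always implies a bounded residual.

\begin{proposition}
A normed space $X$ is finite-dimensional iff every $1$-bimonotone operator $T:X\rightrightarrows X^{\ast}$ with compact domain admits a skew affine $L:V\rightarrow V'$ with bounded residual.
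\end{proposition}

\begin{proof}
If $\dim X<\infty$, apply Theorem \ref{main}(ii). Otherwise, $X$ has an infinite biorthogonal system. Split it into blocks of size $(q+1)/2$, one for each prime $q\equiv1\pmod4$. This gives subspaces $X_{q}$ of these dimensions, and continuous projections $P_{q}$ onto $X_{q}$ that vanish on the other subspaces.

Transfer the operator of Theorem \ref{sharp}(i) to $X_{q}$ by a linear isomorphism, scaled so that the domain lies in the ball of radius $1/q$. The functionals are transferred by the inverse adjoint and then composed with $P_{q}$. This preserves all pairings. Let $\gph T$ be the union of these graphs and $\{(0,0)\}$. Then $\dom T$ is compact.

Every point of the graph satisfies $\langle x^{\ast},x\rangle=0$. So the defect vanishes for two points from different blocks, and also when one of the points is $(0,0)$. Hence $T$ is $1$-bimonotone. Any skew affine $L$ on $V$ restricts to a skew affine map on each $X_{q}$. Therefore $\sup|r_{L}|\geq\frac12(1+\sqrt{q})$ for every $q$, and $r_{L}$ is unbounded.
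\end{proof}

\end{document}
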